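\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\bs{A}}
\newcommand{\W}{\bs{W}}
\newcommand{\Sg}{\bs{\Sigma}}
\newcommand{\Sh}{\bs{\hat\Sigma}}
\newcommand{\ba}{\bs{a}}
\newcommand{\be}{\bs{e}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bd}{\bs{d}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\ub}{\bar{\bs{u}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

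\begin{document}

\title{Fast and Exact Debiasing of the LASSO for Correlated Designs, Down to the Feasibility Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The debiased \textsc{Lasso} of Javanmard and Montanari uses a matrix $\W$ whose $p$ columns solve quadratic programs with a tolerance $\mu$. Banerjee, Saunderson, Srivastava and Rajwade found the optimal $\W$ in closed form when $\mu$ exceeds, roughly, the coherence of the $n\times p$ sensing matrix. At the tolerances needed for inference this excludes non-vanishing correlations, and even for i.i.d.\ entries it misses part of the feasible range. We remove both restrictions. Let the rows be a well-conditioned linear image of independent sub-Gaussian variables, with $p/n\to\infty$ and $\log^2p=o(n)$. Neither the covariance nor its inverse needs to be sparse. We identify the sharp feasibility threshold $\mu_j^*$ of the $j$th program. Below $(1-\varepsilon)\mu_j^*$ it has no solution. Above $(1+\varepsilon)\mu_j^*$ we determine its optimal value asymptotically and compute its exact solution, using $O(\log n)$ thresholding steps and a finite procedure on $O(\mu^{-2})$ coordinates. The first step is the known closed form. For $p\ge n^2$ the whole of $\W$ costs $O(np^2)$ operations, the same order as computing the coherence directly. For general sub-Gaussian rows the construction is exact once $\mu\ge C\sqrt{\log(ep/n)/n}$.
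\end{abstract}

\section{Introduction}
The \textsc{Lasso} estimates a sparse vector from fewer measurements than unknowns, but its penalty shrinks the estimate, and this prevents its direct use in confidence intervals and tests. The usual remedy adds a weighted sum of residuals to each coordinate. Zhang and Zhang \cite{ZZ} and van de Geer et al.\ \cite{GBRD} obtain the weights by regressing each column of the sensing matrix $\A$ on the others. Javanmard and Montanari \cite{JM} minimize the variance of the correction subject to a bias constraint with tolerance $\mu$. Their method needs no sparsity of the precision matrix, but it calls for $p$ quadratic programs.

Banerjee, Saunderson, Srivastava and Rajwade \cite{BSSR} showed that suitably rescaled columns of $\A$ solve these programs exactly when $\mu\ge\rho/(1+\rho)$, where $\rho$ is a coherence parameter. They verified this condition at $\mu\asymp\sqrt{\log p/n}$ for rows with diagonal covariance, and gave an analogue for the robust \textsc{Lasso} in \cite{BSSR2}. Their condition is also necessary, so their formula tolerates only correlations of order $\mu$.

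The closest work for correlated designs is by Chen and Zhang \cite{CZ}. They apply soft thresholding to the dual of a penalized relaxation of the program, with $\mu=C\sqrt{\log p/n}$ and $C$ sufficiently large. They observe that the iterates stay sparse and converge geometrically even when the precision matrix is dense, and they obtain approximate weights that are valid for inference after $O(\log n)$ steps. The smallest feasible $\mu$ is the value of a random linear program. Sharp asymptotics for closely related programs, with independent entries and a fixed cost vector, are due to Bakhshi, Ostrowski and Tikhomirov \cite{BOT} and to Abdalla, Vershynin and Zou \cite{AVZ}.

In this paper we extend the exact solution of \cite{BSSR} to correlated designs and to the whole feasible range of $\mu$, up to a factor $1+\varepsilon$. Theorem~\ref{th:det} gives a finite construction of the optimal weights that begins with their formula. Our main result, Theorem~\ref{th:main}, finds the feasibility threshold for an arbitrary well-conditioned covariance. It shows that the construction succeeds above the threshold and identifies the optimal variance there. Theorem~\ref{th:subg} treats all the sub-Gaussian designs of \cite{JM}. Compared with \cite{CZ}, we obtain the exact optimum of the unrelaxed program, and a large multiple of $\sqrt{\log p/n}$ is replaced by the best possible tolerance, including its constant. Compared with \cite{BOT,AVZ}, the constraints are correlated with one another and with the cost vector, and the threshold depends on the covariance through a fixed-point equation.

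\paragraph{Notation:} Matrices and vectors are written in bold. The $i$th row and $j$th column of $\A$ are $\ba_{i.}$ and $\ba_{.j}$, both taken as column vectors. We write $\be_j$ for a standard basis vector and $[p]=\{1,\dots,p\}$. A set in a subscript selects entries, columns or a principal submatrix, as in $\bu_S$, $\A_S$ and $\Sg_{SS}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The map $\soft_\mu(x)=\operatorname{sign}(x)(|x|-\mu)_+$ acts entrywise. Throughout, $2\le n<p$. Positive constants $c,C$ may change from line to line and never depend on $n,p,j$ or $\mu$.

\section{An Overview of the Debiasing Problem}
Let $\bs y=\A\bs\beta^*+\bs\eta$, where $\bs\beta^*\in\R^p$ is $s$-sparse and $\bs\eta\sim\mathcal N(\bs0,\sigma^2\bs I_n)$. Given a \textsc{Lasso} estimate $\bs{\hat\beta}_\lambda$ and an $n\times p$ matrix $\W$, the debiased estimate is
\[
\bs{\hat\beta}_d=\bs{\hat\beta}_\lambda+\tfrac1n\W^\top(\bs y-\A\bs{\hat\beta}_\lambda).
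\]
In the parameterization of \cite{BSSR}, the method of \cite{JM} takes the column $\bw_{.j}$ to be the solution of
\begin{equation}\label{eq:P}
\cP_j:\qquad\text{minimize }\ \tfrac1n\|\bw\|^2\quad\text{subject to }\ \left\|\tfrac1n\A^\top\bw-\be_j\right\|_\infty\le\mu,
\end{equation}
where $\mu\in(0,1)$. Given $\A$, the error $\sqrt n(\hat\beta_{dj}-\beta_j^*)$ is then a centered Gaussian variable of variance $\sigma^2\|\bw_{.j}\|^2/n$, plus a remainder of size at most $\sqrt n\,\mu\|\bs{\hat\beta}_\lambda-\bs\beta^*\|_1$. The bias bound is therefore proportional to $\mu$. We use the two design assumptions of \cite{JM}.
\begin{enumerate}
\item[\textbf{D1:}] The rows of $\A$ are i.i.d.\ with mean zero and covariance $\Sg$, and $\|\Sg^{-1/2}\ba_{i.}\|_{\psi_2}\le\kappa$.\footnote{Here $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(E|X|^q)^{1/q}$. For a random vector, take the supremum over its inner products with unit vectors.}
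\item[\textbf{D2:}] The eigenvalues of $\Sg$ lie in $[C_{\min},C_{\max}]$.
\end{enumerate}
The numbers $\kappa,C_{\min},C_{\max}$ are fixed positive constants. Under these assumptions the remainder is negligible if $\mu=O(\sqrt{\log p/n})$ and $(s\log p)^2=o(n)$ \cite{JM}.

Put $\Sh=\A^\top\A/n$ and $\rho=\max_{i\ne j}|\ba_{.i}^\top\ba_{.j}|/\|\ba_{.j}\|^2$. Theorem~1 of \cite{BSSR} states that
\begin{equation}\label{eq:old}
\bw_{.j}=\frac{n(1-\mu)}{\|\ba_{.j}\|^2}\,\ba_{.j}
\end{equation}
solves $\cP_j$ for every $j$ if and only if $\mu\ge\rho/(1+\rho)$. Its application to random matrices there assumes that $\Sg$ is diagonal, a condition called \textbf{D3}. We do not use that condition.

\section{Exact Debiasing for Correlated Designs}
Fix $j\in[p]$. Up to sign and scaling, the dual of $\cP_j$ is the minimization of
\[
F(\bu)=\tfrac12\bu^\top\Sh\bu-\ell(\bu),\qquad \ell(\bu)=u_j-\mu\|\bu\|_1 .
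\]
This function appears in \cite{LL,BSSR,CZ}. Choose $0<\alpha<\Lambda$, put $K=\Lambda/\alpha$, and define
\[
\bz(\bu)=\Lambda\bu+\be_j-\Sh\bu,\qquad
G(\bu)=\frac{\soft_\mu(\bz(\bu))}{\Lambda},\qquad
R(\bv)=\frac{\ell(\bv)}{\bv^\top\Sh\bv}\,\bv .
\]
The map $G$ is the usual thresholding step \cite{DDD}, whose linear convergence along sparse trajectories is well known \cite{XZ,CZ}. The map $R$ minimizes $F$ along a ray. We alternate the two:
\begin{equation}\label{eq:rec}
\bu^0=\bs0,\qquad \bu^{t+1}=R(G(\bu^t)).
\end{equation}
Rescaling keeps the variance of every iterate below the optimal variance, which is what lets our analysis reach the feasibility threshold. The coordinates that survive thresholding, or nearly do, form the set
\[
N(\bu)=\{i:\ |z_i(\bu)|\ge(1-1/n)\mu\}.
\]

\subsection{An Exact Solution for the Debiasing Matrix $\W$}
Algorithm~\ref{alg} uses \eqref{eq:rec} to find a small set that contains the support of the dual solution. It then identifies that support one index at a time. Fixing variables through a proximity bound is an idea of Tardos, carried to quadratic programs in \cite{GS}; see also \cite{FKV}.

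\begin{algorithm}[H]
\caption{Construction of the column $\bw_{.j}$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\A$, $\Sh$, $j$, $\mu$, $\alpha$, $\Lambda$
\STATE If $G(\bu^1)=\bu^1$, return $\A\bu^1$.
\STATE Run \eqref{eq:rec} up to $T=\lceil2K\log(2Kn/\mu)\rceil$.
\STATE Set $N=N(\bu^T)$, $\bs s=\operatorname{sign}(\bz(\bu^T)_N)$, $\bs H=\Sh_{NN}$ and $\bs b=(\be_j)_N-\mu\bs s$. For $\bx\in\R^N$, let $\Pi(\bx)$ be $\bx+(\bs b-\bs H\bx)/\Lambda$ with every entry of sign opposite to $\bs s$ set to zero. For $J\subseteq N$, let $\bx^J\in\R^N$ equal $\bs H_{JJ}^{-1}\bs b_J$ on $J$ and zero elsewhere.
\STATE Start from $J=\emptyset$. While $\Pi(\bx^J)\ne\bx^J$, apply $\Pi$ to $\bx^J$ a total of $\lceil K\log(3\sqrt{K|N|})\rceil$ times, and add to $J$ an index of $N\setminus J$ at which the result is largest in absolute value.
\STATE Return
\begin{equation}\label{eq:new}
\bw_{.j}=\A_J\,\Sh_{JJ}^{-1}\big((\be_j)_J-\mu\bs s_J\big).
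\end{equation}
\end{algorithmic}
\end{algorithm}

We say that the algorithm \emph{solves $\cP_j$ with width $k$} if all its steps are defined, its output $\bw_{.j}$ is the optimal solution of $\cP_j$, and for every $t\ge0$ we have $|N(\bu^t)|\le k$ and
\begin{align}
\|\bw_{.j}-\A\bu^t\|^2&\le\|\bw_{.j}\|^2-\|\A\bu^t\|^2\le e^{-t/K}\|\bw_{.j}\|^2,\label{eq:rate}\\
\|\Sh\bu^t-\be_j\|_\infty&\le\mu+\sqrt K\,e^{-t/(2K)}.\label{eq:feas}
\end{align}

\begin{theorem}\label{th:det}
Let $\A$ have nonzero columns, and let $\mu\in(0,1)$.
\begin{enumerate}
\item[(a)] The vector $\A\bu^1$ equals \eqref{eq:old}. Algorithm~\ref{alg} stops at Step~1 for every $j$ if and only if $\mu\ge\rho/(1+\rho)$. Whenever it stops there, its output is optimal.
\item[(b)] Let $k=\lfloor4K^2/\mu^2\rfloor+1$. If every principal submatrix of $\Sh$ of order at most $2k$ has its eigenvalues in $[\alpha,\Lambda]$, then Algorithm~\ref{alg} solves every $\cP_j$ with width $k$.
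\end{enumerate}
\end{theorem}
Appendix~\ref{ap:det} contains the proof.

\paragraph{Remarks:}
\begin{enumerate}
\item Exactness needs no general position assumption and no lower bound on the nonzero dual coefficients. Discrete matrices are covered.
\item Suppose that the width is $k$ and $K=O(1)$. Given $\Sh$, Step~2 takes $O(Tkp)$ arithmetic operations. Step~4 has at most $k$ rounds and $\bs H_{JJ}^{-1}$ can be updated in $O(k^2)$ operations, so it takes $O(k^3\log(2k))$. In the results below $k=O(\mu^{-2})$ and $T=O(\log n)$. The exact $\W$ then costs
\begin{equation}\label{eq:cost}
O\big(np^2+p^2\mu^{-2}\log n+p\,\mu^{-6}\log n\big).
\end{equation}
Those results also have $\mu^{-2}=O(n/\log(ep/n))$. Hence the second term is $O(np^2)$ when $p\ge n^{1+c}$, and so is the third when $p\ge n^2$.
\item For inference one may stop after Step~2, which removes the third term of \eqref{eq:cost}. By \eqref{eq:rate} and \eqref{eq:feas}, the vector $\A\bu^T$ meets the tolerance $(1+1/n)\mu$ and has at most the optimal variance.
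\end{enumerate}

\subsection{The Feasibility Threshold}
From now on $\A$ is random, $\alpha=C_{\min}/2$ and $\Lambda=2C_{\max}$. The algorithm uses no other information about $\Sg$. In asymptotic statements $n\to\infty$, and $p$, $\Sg$, $\mu$ and the law of the rows may depend on $n$. The sharp threshold holds under one more assumption.
\begin{enumerate}
\item[\textbf{D4:}] $\A=\bs Z\bs B^\top$, where $\bs B$ is a deterministic $p\times p$ matrix with $\bs B\bs B^\top=\Sg$, and $\bs Z$ has independent entries of mean zero and variance one.
\end{enumerate}
This places no restriction on $\Sg$. It holds for all Gaussian designs and for i.i.d.\ Rademacher entries.

Define the population value of the program, and a number $\theta>0$, by
\begin{equation}\label{eq:V}
V_j(\mu)=\min\big\{\bs m^\top\Sg\bs m:\ \|\Sg\bs m-\be_j\|_\infty\le\mu\big\},\qquad
\sum_{i=1}^p\exp\Big(-\frac{n\theta^2}{2\Sigma_{ii}}\Big)=n .
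\end{equation}
If $\Sg$ has unit diagonal, then $\theta=\sqrt{2\log(p/n)/n}$. Since $\sqrt{V_j(\mu)}=\min_{\|\bx\|_\infty\le\mu}\|\Sg^{-1/2}(\be_j-\bx)\|$, the function $V_j$ is continuous and nonincreasing on $[0,1]$, with $V_j(1)=0$ and
\begin{equation}\label{eq:Vb}
(1-\mu)^2/C_{\max}\le V_j(\mu)\le(\Sg^{-1})_{jj}\le1/C_{\min}.
\end{equation}
So there is a unique $\mu_j^*\in(0,1)$ such that
\begin{equation}\label{eq:thr}
\mu_j^*=\theta\sqrt{V_j(\mu_j^*)} .
\end{equation}

\begin{theorem}\label{th:main}
Assume \textbf{D1}, \textbf{D2} and \textbf{D4}, with $p/n\to\infty$ and $\log^2p=o(n)$. Fix $\varepsilon\in(0,1)$, and let $\mu\to0$ be deterministic. With probability tending to one, the following hold simultaneously for all $j\in[p]$.
\begin{enumerate}
\item[(a)] If $\mu\le(1-\varepsilon)\mu_j^*$, then $\cP_j$ is infeasible.
\item[(b)] If $\mu\ge(1+\varepsilon)\mu_j^*$, then Algorithm~\ref{alg} solves $\cP_j$ with width $C\mu^{-2}$, and
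\[
\left|\tfrac1n\|\bw_{.j}\|^2-V_j(\mu)\right|\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item The condition $\log^2p=o(n)$ is already part of the inference guarantee of \cite{JM}. Tolerances that do not tend to zero are handled by Theorem~\ref{th:subg}(a) below.
\item The threshold depends on the law of the rows only through $\Sg$. Part~(a) shows that no method can produce feasible weights in an asymptotically larger range than part~(b).
\item Part~(b) does not follow from Theorem~\ref{th:det}(b). Eigenvalue bounds over \emph{all} sets of size $2k$ are available only when $\mu$ is a large multiple of $\theta$. We show instead that the iterates stay inside one deterministic set, apart from a small multiple of $\mu^{-2}$ further coordinates.
\end{enumerate}

Theorem~\ref{th:main} is proved in Appendix~\ref{ap:main} from the three results that follow. The first gives part~(b) and does not need \textbf{D4}. In it, $\ub$ denotes the minimizer in \eqref{eq:V}.

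\begin{theorem}\label{th:subg}
Assume \textbf{D1} and \textbf{D2}.
\begin{enumerate}
\item[(a)] For all $n<p$, with probability at least $1-2e^{-cn}$, Algorithm~\ref{alg} solves $\cP_j$ with width $5K^2\mu^{-2}$ for all $j$ and all $\mu$ with $C\sqrt{\log(ep/n)/n}\le\mu<1$.
\item[(b)] Let $C_0$ be a constant, and let $\tau_1^2,\dots,\tau_p^2\in[1/C_0,C_0]$ and $\theta>0$ be any numbers such that
\begin{gather}
\sum_{i=1}^p\big(\Var(a_{1i}\,\ba_{1.}^\top\bu)-\tau_i^2\big)_+\le C_0\quad\text{whenever }\bu^\top\Sg\bu=1,\label{eq:var}\\
n\theta^2\to\infty,\qquad\sum_{i=1}^p\exp\Big(-\frac{n\theta^2}{2\tau_i^2}\Big)\le n.\label{eq:theta}
\end{gather}
Fix $\varepsilon,\omega\in(0,1)$, and let $\mu\to0$ be deterministic. For large $n$, with probability at least $1-e^{-cn}$, the following holds for every $j$ with $\mu\ge(1+\varepsilon)\theta\sqrt{V_j(\mu)}$. Algorithm~\ref{alg} solves $\cP_j$ with width $C\mu^{-2}$, the iterates converge to a vector $\bu^*$ with $\bw_{.j}=\A\bu^*$, and
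\[
\|\bu^*-\ub\|\le\omega,\qquad\left|\tfrac1n\|\bw_{.j}\|^2-V_j(\mu)\right|\le\omega .
\]
\end{enumerate}
\end{theorem}

By the Cauchy--Schwarz inequality, \eqref{eq:var} always holds with $\tau_i^2=16\kappa^4C_{\max}$. Then \eqref{eq:theta} holds with $\theta=\tau_1\sqrt{2\log p/n}$. So when $\log p=o(n)$, parts~(a) and~(b) together cover, for every design satisfying \textbf{D1} and \textbf{D2}, any tolerance
\[
\mu\ge6\kappa^2\sqrt{C_{\max}/C_{\min}}\,\sqrt{\log p/n}.
\]
This includes the whole range in which Theorem~7(b) of \cite{JM} proves feasibility, where the constant is $4\sqrt3\,e$ in place of $6$.

The proof of Theorem~\ref{th:subg}, in Appendix~\ref{ap:subg}, compares \eqref{eq:rec} with the same recursion run on $\Sg$. The sampling error can exceed $\mu$ in many coordinates, so a sup-norm bound is of no use. The next lemma, proved in Appendix~\ref{ap:few}, counts those coordinates with the sharp constant, although they are dependent.

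\begin{lemma}\label{le:few}
Assume \textbf{D1}, \textbf{D2}, \eqref{eq:var} and \eqref{eq:theta}, with $\tau_i^2\in[1/C_0,C_0]$ and $\theta\to0$. Fix $\varepsilon,\delta\in(0,1)$. For large $n$ and each deterministic $\bu$, with probability at least $1-e^{-cn}$, at most $\delta\theta^{-2}$ indices $i$ satisfy
\[
\big|\big((\Sh-\Sg)\bu\big)_i\big|>(1+\varepsilon)\,\theta\sqrt{\bu^\top\Sg\bu}.
\]
\end{lemma}

For infeasibility, duality forces any feasible $\bw$ to have a large inner product with $\A\ub$, a vector with no large entries. The last lemma, proved in Appendix~\ref{ap:many}, shows that every such $\bw$ violates the constraints.

\begin{lemma}\label{le:many}
Under the assumptions of Theorem~\ref{th:main}, put $\gamma=\sqrt n\,\theta$ with $\theta$ as in \eqref{eq:V}, and fix $C_1>0$. Let $\mathcal X$ be the set of $\bx\in\R^n$ such that $\|\bx\|\le C_1\gamma$ and $\bh^\top\bx\ge1-\varepsilon/4$ for some unit vector $\bh$ with $\|\bh\|_\infty\le C_1\sqrt{\log p/n}$. With probability tending to one,
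\[
\big\|\soft_{(1-\varepsilon)\gamma}(\A^\top\bx)\big\|\ge\gamma\sqrt n\qquad\text{for all }\bx\in\mathcal X .
\]
\end{lemma}

\section{Examples}
\paragraph{Aim:} We evaluate Theorem~\ref{th:main} analytically for three covariances and compare it with \eqref{eq:old}. All three have unit diagonal, so $\theta=\sqrt{2\log(p/n)/n}$.

\paragraph{Independent entries:} For $\Sg=\bs I_p$ we have $V_j(\mu)=(1-\mu)^2$, and so $\mu_j^*=\theta/(1+\theta)$. This has the form of the bound $\rho/(1+\rho)$, with $\theta$ in place of $\rho$. For Gaussian or Rademacher entries and $p\asymp n^a$ with $a>1$, the coherence is $\rho=(2+o(1))\sqrt{\log p/n}$ in probability \cite{CJ}. The smallest admissible tolerance therefore shrinks by the factor $\sqrt{(a-1)/(2a)}$. For $p=n^2$ it is halved, and so is the bias bound.

\paragraph{Autoregressive rows:} Let $\Sigma_{il}=\phi^{|i-l|}$ with $\phi\in(0,1)$ fixed. Then $\rho\to\phi$, so \eqref{eq:old} requires a tolerance bounded away from zero. Weak duality at the three-sparse vector $\Sg^{-1}\be_j$ gives $V_j(\mu)=(\Sg^{-1})_{jj}-O(\mu)$. For $1<j<p$, Algorithm~\ref{alg} is therefore exact down to
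\[
\mu_j^*=(1+o(1))\sqrt{\frac{1+\phi^2}{1-\phi^2}}\,\sqrt{\frac{2\log(p/n)}{n}} .
\]

\paragraph{Many weak correlations:} Let $\Sg=\bs I_p+\phi(\be_1\bs g^\top+\bs g\be_1^\top)$, where $\bs g$ equals $d^{-1/2}$ on coordinates $2,\dots,d+1$ and vanishes elsewhere. For $j=1$, symmetry reduces the population dual to the span of $\be_1$ and $\bs g$. Solving it there gives
\[
\bs g^\top\ub=-\frac{(\phi(1-\mu)-\mu\sqrt d)_+}{1-\phi^2},\qquad
V_1(\mu)=(1-\mu)^2+\frac{(\phi(1-\mu)-\mu\sqrt d)_+^2}{1-\phi^2}.
\]
Take $\mu$ as in Theorem~\ref{th:main}(b) and $d=\lfloor\phi^2/(4\mu^2)\rfloor$. The optimal value tends to $1+\phi^2/(4(1-\phi^2))$, which is strictly between $1/\Sigma_{11}$ and $(\Sg^{-1})_{11}$. So neither of these can replace $V_j(\mu)$ in the theorem. That dense precision matrices allow variances below $(\Sg^{-1})_{jj}$ was observed in \cite{vdG}. Moreover $\|\bu^*-\ub\|\to0$ in probability, so the set $J$ in \eqref{eq:new} has at least $(1-o(1))d$ elements. The order $\mu^{-2}$ of the width cannot be improved.

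\section{Conclusion}
The closed form of \cite{BSSR} is the first step of a short construction that gives the exact debiasing matrix for every well-conditioned sub-Gaussian design. Under \textbf{D4}, with $p/n\to\infty$ and $\log^2p=o(n)$, it works down to the feasibility threshold \eqref{eq:thr}, and the optimal variance is asymptotically that of the population program. When $p/n$ stays bounded or \textbf{D4} fails, Theorem~\ref{th:subg} still gives the exact solution, but we do not determine the sharp threshold.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:det}}\label{ap:det}
\paragraph{Duality:} If $\bw$ is feasible for $\cP_j$, then for every $\bu$,
\begin{equation}\label{eq:weak}
\tfrac1n\bw^\top\A\bu\ge\ell(\bu),\qquad\text{and hence}\qquad\tfrac1n\|\bw-\A\bu\|^2\le\tfrac1n\|\bw\|^2+2F(\bu).
\end{equation}
Call $\bu$ \emph{normalized} if $\bu^\top\Sh\bu=\ell(\bu)$. In that case $-2F(\bu)=\|\A\bu\|^2/n$.

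The equation $G(\bu^*)=\bu^*$ is equivalent to $\be_j-\Sh\bu^*\in\mu\,\partial\|\bu^*\|_1$, which says that $\bu^*$ minimizes $F$. It implies that $\A\bu^*$ is feasible. Taking the inner product with $\bu^*$ shows that $\bu^*$ is normalized. By \eqref{eq:weak}, $\A\bu^*$ is then the unique solution of $\cP_j$.

\paragraph{Part (a):} We have $G(\bs0)=(1-\mu)\be_j/\Lambda$, so $\bu^1=(1-\mu)\be_j/\hat\Sigma_{jj}$ and $\A\bu^1$ equals \eqref{eq:old}. Also $z_j(\bu^1)=\Lambda u^1_j+\mu$, and $z_i(\bu^1)=-(1-\mu)\hat\Sigma_{ij}/\hat\Sigma_{jj}$ for $i\ne j$. Thus $G(\bu^1)=\bu^1$ for every $j$ exactly when $(1-\mu)\rho\le\mu$. Optimality at a fixed point was shown above.

\paragraph{A condition on the trajectory:} Call a family $\cS$ of subsets of $[p]$ \emph{regular} if it contains all singletons, is closed under taking subsets, and $\Sh_{SS}$ has its eigenvalues in $[\alpha,\Lambda]$ whenever $S$ is a union of two members.

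\begin{lemma}\label{le:traj}
Let $\cS$ be regular.
\begin{enumerate}
\item[(i)] Let $\bu$ be normalized, with $\supp\bu\in\cS$ and $N(\bu)\in\cS$. Then $\bu^+=R(G(\bu))$ is defined, normalized and supported in $N(\bu)$. Both $\|\bu^+\|$ and $-2F(\bu^+)$ are at most $1/\alpha$, and
\begin{equation}\label{eq:desc}
F(\bu^+)\le F(G(\bu))\le F(\bu)-\tfrac\Lambda2\|G(\bu)-\bu\|^2 .
\end{equation}
\item[(ii)] If $N(\bu^t)\in\cS$ for all $t$, then $\bu^t$ converges to a minimizer $\bu^*$ of $F$, and Algorithm~\ref{alg} solves $\cP_j$ with width $\max_{S\in\cS}|S|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The vector $\bv=G(\bu)$ is supported in $N(\bu)$. It minimizes the $\Lambda$-strongly convex function
\[
Q(\bx)=F(\bx)+\tfrac12(\bx-\bu)^\top(\Lambda\bs I-\Sh)(\bx-\bu).
\]
By regularity, $F(\bv)\le Q(\bv)\le Q(\bu)-\frac\Lambda2\|\bv-\bu\|^2$, and $Q(\bu)=F(\bu)$. If $\bu\ne\bs0$ then $F(\bu)<0$, and if $\bu=\bs0$ then $\bv\ne\bu$. In both cases $F(\bv)<0$. Hence $\ell(\bv)>0$ and $\bv^\top\Sh\bv>0$. So $R(\bv)$ is defined, is normalized, and minimizes $F$ on the ray through $\bv$. The two bounds follow from $\alpha\|\bu^+\|^2\le-2F(\bu^+)=\ell(\bu^+)\le\|\bu^+\|$.

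(ii) \emph{Convergence.} By (i), the iterates are bounded, $F(\bu^t)$ is bounded below, and $G(\bu^t)-\bu^t\to\bs0$. A convergent subsequence with constant support therefore has a limit $\bu^*$ with $G(\bu^*)=\bu^*$, $\supp\bu^*\in\cS$ and $-2F(\bu^*)\le1/\alpha$. So $\A\bu^*$ solves $\cP_j$.

Put $\bd=\bu^*-\bu^t$, and take $Q$ centered at $\bu^t$. Expanding the quadratic terms and using concavity of $\ell$ gives
\[
F(\bu^{t+1})\le Q(\bu^t+\bd/K)\le\Big(1-\frac1K\Big)F(\bu^t)+\frac1KF(\bu^*)+\frac{\Lambda\|\bd\|^2-K\bd^\top\Sh\bd}{2K^2}.
\]
The last term is at most zero by regularity. So $F(\bu^t)-F(\bu^*)\le e^{-t/K}|F(\bu^*)|$, and \eqref{eq:rate} follows from \eqref{eq:weak}. In particular $\bd^\top\Sh\bd\le e^{-t/K}/\alpha$. Regularity and the Cauchy--Schwarz inequality, with $\hat\Sigma_{ii}\le\Lambda$, now give
\[
\Lambda\|\bd\|\le Ke^{-t/(2K)},\qquad\|\Sh\bd\|_\infty\le\sqrt K\,e^{-t/(2K)}.
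\]
This proves convergence and \eqref{eq:feas}.

\emph{Screening.} At $t=T$ these bounds give $\|\bz(\bu^T)-\bz(\bu^*)\|_\infty\le\mu/n$. On $\supp\bu^*$ we have $z_i(\bu^*)=(\Lambda|u_i^*|+\mu)\operatorname{sign}(u_i^*)$. Hence $\supp\bu^*\subseteq N$, and $s_i=\operatorname{sign}(u^*_i)$ on that support.

On the orthant $\{\bx\in\R^N:s_ix_i\ge0\text{ for all }i\}$, the function $F$ equals $\frac12\bx^\top\bs H\bx-\bs b^\top\bx$, and it is minimized at $\bu^*_N$. The map $\Pi$ is the projected gradient step for this problem. It is a contraction of $\R^N$ with factor $1-1/K$, and its unique fixed point is $\bu_N^*$.

\emph{Identification.} Suppose that $J\subseteq\supp\bu^*$. Now let $\bd=\bu_N^*-\bx^J$, and let $\bd'$ be $\bd$ with its entries in $J$ set to zero. So $\bd'$ agrees with $\bu^*$ outside $J$. The optimality condition gives $(\bs H\bu^*_N)_J=\bs b_J$, so $(\bs H\bd)_J=\bs0$. It follows that $\bd^\top\bs H\bd\le\bd'^\top\bs H\bd'$, and therefore
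\[
\|\bd\|\le\sqrt{K|N|}\,\|\bd'\|_\infty .
\]
If the loop continues, then $\bd\ne\bs0$ and so $\bd'\ne\bs0$. After the prescribed applications of $\Pi$, the distance to $\bu_N^*$ is at most $\|\bd'\|_\infty/3$. Some entry outside $J$ then has magnitude at least $2\|\bd'\|_\infty/3$, while every entry outside $\supp\bu^*$ has magnitude at most $\|\bd'\|_\infty/3$. So the added index lies in $\supp\bu^*$. The loop ends after at most $|N|$ rounds with $\bx^J=\bu^*_N$, and \eqref{eq:new} equals $\A\bu^*$.
\end{proof}

\paragraph{Part (b):} The family of sets of size at most $k$ is regular. Suppose that $\bu$ has at most $k$ nonzero entries and $\|\bu\|\le1/\alpha$. If $N(\bu)$ contained a set $I$ of size $k$, then with $S=I\cup\supp\bu$ we would have
\[
K<\frac{\mu\sqrt k}{2}\le\|\bz(\bu)_I\|\le\|(\Lambda\bs I-\Sh)_{SS}\|\,\|\bu\|+1\le\frac{\Lambda-\alpha}{\alpha}+1=K .
\]
So $|N(\bu)|<k$. By induction and Lemma~\ref{le:traj}(i), this holds for every $\bu^t$. Lemma~\ref{le:traj}(ii) completes the proof.

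\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}
The duality argument above, applied to a square matrix whose normalized Gram matrix is $\Sg$, shows that $\ub$ minimizes $\bar F(\bu)=\frac12\bu^\top\Sg\bu-\ell(\bu)$ and that
\begin{equation}\label{eq:pop}
V_j(\mu)=\ub^\top\Sg\ub=\ell(\ub)=-2\bar F(\ub).
\end{equation}
By \eqref{eq:V}, the number $\gamma=\sqrt n\,\theta$ satisfies
\begin{equation}\label{eq:gamma}
2C_{\min}\log(p/n)\le\gamma^2\le2C_{\max}\log(p/n),
\end{equation}
so $\gamma\to\infty$.

\paragraph{Above the threshold:} We check \eqref{eq:var} with $\tau_i^2=\Sigma_{ii}$. If $\bu^\top\Sg\bu=1$, then $\bv=\bs B^\top\bu$ is a unit vector, and independence gives
\[
\Var(a_{1i}\,\ba_{1.}^\top\bu)=\Sigma_{ii}+(\Sg\bu)_i^2+\sum_l(EZ_{1l}^4-3)B_{il}^2v_l^2 .
\]
The matrix $\Sg^{-1/2}\bs B$ is orthogonal, so $\|Z_{1l}\|_{\psi_2}\le\kappa$ and $EZ_{1l}^4\le16\kappa^4$. Since $\|\Sg\bu\|^2\le C_{\max}$ and $\sum_iB_{il}^2\le C_{\max}$, the sum in \eqref{eq:var} is at most $C_{\max}(1+16\kappa^4)$. Condition \eqref{eq:theta} holds by \eqref{eq:V} and \eqref{eq:gamma}. Finally, $\mu\ge(1+\varepsilon)\mu_j^*$ implies $\mu\ge(1+\varepsilon)\theta\sqrt{V_j(\mu)}$, because $V_j$ is nonincreasing. So part~(b) follows from Theorem~\ref{th:subg}(b).

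\paragraph{Below the threshold:} The matrix $\bs Z^\top$ has $p$ independent isotropic sub-Gaussian rows in $\R^n$. By \eqref{eq:versh} below, with probability tending to one,
\begin{equation}\label{eq:sing}
c\sqrt p\,\|\bx\|\le\|\A^\top\bx\|\le C\sqrt p\,\|\bx\|\qquad\text{for all }\bx\in\R^n .
\end{equation}
For each $j$, the vector $\bs f=\A\ub/\sqrt{V_j(\mu)}$ has i.i.d.\ entries of mean zero, variance one and sub-Gaussian norm at most $\kappa$. Use the sub-Gaussian tail bound, \eqref{eq:versh} in dimension one, and a union bound. With probability tending to one, for all $j$,
\[
\|\bs f\|_\infty\le C\sqrt{\log p},\qquad\sqrt n/2\le\|\bs f\|\le\sqrt n/(1-\varepsilon/4).
\]

On these events, suppose that $\mu\le(1-\varepsilon)\mu_j^*$ and that $\bw$ is feasible for $\cP_j$. Monotonicity gives $\mu\le(1-\varepsilon)\theta\sqrt{V_j(\mu)}$. Put $\bx=\bw/\sqrt{nV_j(\mu)}$. Feasibility and \eqref{eq:Vb} imply
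\begin{equation}\label{eq:small}
|\ba_{.i}^\top\bx|\le(1-\varepsilon)\gamma\quad(i\ne j),\qquad|\ba_{.j}^\top\bx|\le C\sqrt n .
\end{equation}
Hence $\|\A^\top\bx\|^2\le p\gamma^2+Cn$, and \eqref{eq:sing} gives $\|\bx\|\le C\gamma$. By \eqref{eq:weak} and \eqref{eq:pop}, $\bs f^\top\bx\ge\sqrt n$. Taking $\bh=\bs f/\|\bs f\|$ shows that $\bx\in\mathcal X$, for a constant $C_1$ that does not depend on $j$. But \eqref{eq:small} gives $\|\soft_{(1-\varepsilon)\gamma}(\A^\top\bx)\|\le C\sqrt n$. For large $n$ this is impossible on the event of Lemma~\ref{le:many}, which proves part~(a).

\subsection{Proof of Theorem~\ref{th:subg}}\label{ap:subg}
\paragraph{Part (a):} Let $L=\log(ep/n)$, let $\delta\in(0,1)$ be a small constant, and consider tolerances with $10K^2L/(\delta n)\le\mu^2<1$. If there are any, then $m=\lfloor\delta n/L\rfloor\ge1$, and the number $k$ in Theorem~\ref{th:det}(b) satisfies $k\le5K^2\mu^{-2}$ and $2k\le m$. Moreover $m\log(ep/m)\le\delta n(2+\log(1/\delta))$.

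Apply Lemma~\ref{le:cov} with $S_0=\emptyset$ and $x=\delta n$. If $\delta$ is small enough, it gives $\|(\Sh-\Sg)_{SS}\|\le C_{\min}/2$ for all $|S|\le m$. These submatrices of $\Sh$ then have eigenvalues in $[\alpha,\Lambda]$, and Theorem~\ref{th:det}(b) applies.

\paragraph{Reductions for part (b):} Consider any sequence $j=j_n$ that satisfies the hypothesis. Increasing $\theta$ preserves \eqref{eq:theta}, so we may assume that $\mu=(1+\varepsilon)\theta\sqrt{V_j(\mu)}$. Then $\theta\asymp\mu\to0$ by \eqref{eq:Vb}, and \eqref{eq:theta} gives
\[
n\mu^2\to\infty,\qquad\log(ep/n)\le Cn\mu^2,\qquad\log p=o(n).
\]
It is therefore enough to bound the failure probability for this $j$ by $e^{-cn}$. A union bound then covers all columns.

These relations have one more consequence. Fix $\delta>0$, and let $m$ be an integer between $\delta\mu^{-2}$ and $6\delta\mu^{-2}$. Then $\log(ep/m)\le\log(ep/n)+\log(n\mu^2/\delta)\le Cn\mu^2$ for large $n$. So by Lemma~\ref{le:cov}, for any deterministic $S_0$ of size $o(n)$, small $\delta$ and large $n$, with probability at least $1-2e^{-\delta n}$,
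\begin{equation}\label{eq:loc}
\|(\Sh-\Sg)_{SS}\|\le C_*\sqrt\delta\qquad\text{whenever }|S\setminus S_0|\le3\lceil\delta\mu^{-2}\rceil .
\end{equation}
Here $C_*$ depends on neither $\delta$ nor $S_0$.

\paragraph{Choice of constants:} Define $\varepsilon_1>0$ by $(1+\varepsilon/2)/(1+\varepsilon)=1-3\varepsilon_1$. Fix a small $\delta$ with $C_*\sqrt\delta\le C_{\min}/2$, and put $m=\lceil\delta\mu^{-2}\rceil$. Fix $r>0$ with
\[
r\le\varepsilon_1\sqrt\delta/(2\Lambda),\qquad r\le\omega,\qquad\alpha r^2\le\omega .
\]
Let $\bar\bz$, $\bar G$ and $\ub^t$ be the objects in \eqref{eq:rec} with $\Sg$ in place of $\Sh$. For $\Sg$ the family of all subsets is regular, so Lemma~\ref{le:traj} applies. Hence there is a constant $t_0$ such that
\begin{equation}\label{eq:t0}
\bar F(\ub^{t_0})\le\bar F(\ub)+\alpha r^2/8 .
\end{equation}
Let $\mathcal U=\{\ub^0,\dots,\ub^{t_0},\ub\}$. By the same lemma and \eqref{eq:rate}, every $\bv\in\mathcal U$ satisfies
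\begin{equation}\label{eq:U}
\|\bv\|\le1/\alpha,\qquad\|\bar\bz(\bv)\|\le(\Lambda-\alpha)/\alpha+1=K,\qquad\bv^\top\Sg\bv\le V_j(\mu).
\end{equation}
The last inequality is where rescaling is used. A final constant $\Delta\in(0,1)$ will be taken small. In the deterministic estimates below, $C$ may depend on $\varepsilon,\delta,r,t_0$, but not on $\Delta$.

\paragraph{The good event:} Define
\begin{align*}
S_0&=\{i:\ |\bar z_i(\bv)|\ge\varepsilon_1\mu\text{ for some }\bv\in\mathcal U\},\\
S_1&=S_0\cup\{i:\ |((\Sh-\Sg)\bv)_i|>(1-3\varepsilon_1)\mu\text{ for some }\bv\in\mathcal U\}.
\end{align*}
The set $S_0$ is deterministic. It contains the supports of $\bv$ and $\bar G(\bv)$ for all $\bv\in\mathcal U$, and $|S_0|\le C\mu^{-2}=o(n)$ by \eqref{eq:U}.

Choose $\delta'\in(0,\delta]$ with $C_*\sqrt{\delta'}\le\Delta$. By \eqref{eq:U}, we have $(1+\varepsilon/2)\theta\sqrt{\bv^\top\Sg\bv}\le(1-3\varepsilon_1)\mu$ on $\mathcal U$. So Lemma~\ref{le:few}, applied to each member of $\mathcal U$, gives $|S_1\setminus S_0|\le\delta'\mu^{-2}$. Apply also \eqref{eq:loc} with both $\delta$ and $\delta'$. With probability at least $1-e^{-cn}$, we obtain that
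\[
\cS=\{S:\ |S\setminus S_1|\le m\}\ \text{ is regular},\qquad\|(\Sh-\Sg)_{S_1S_1}\|\le\Delta,
\]
and that every member of $\cS$ has size at most $C\mu^{-2}$. We work on this event from now on. The definition of $S_1$ gives
\begin{equation}\label{eq:slack}
|z_i(\bv)|\le(1-2\varepsilon_1)\mu\qquad(\bv\in\mathcal U,\ i\notin S_1).
\end{equation}

\paragraph{Nearby points activate few coordinates:} We claim that
\begin{equation}\label{eq:near}
\supp\bu\in\cS,\quad\bv\in\mathcal U,\quad\|\bu-\bv\|\le r\qquad\Longrightarrow\qquad N(\bu)\in\cS .
\end{equation}
Otherwise there is a set $I\subseteq N(\bu)\setminus S_1$ of size $m$. Once $1/n\le\varepsilon_1$, \eqref{eq:slack} shows that $\bz(\bu)-\bz(\bv)=(\Lambda\bs I-\Sh)(\bu-\bv)$ has magnitude at least $\varepsilon_1\mu$ at each index in $I$. Both $I$ and $\supp(\bu-\bv)$ belong to $\cS$. Regularity then gives $\varepsilon_1\sqrt\delta\le\varepsilon_1\mu\sqrt m\le\Lambda r$, contrary to the choice of $r$.

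\paragraph{The first $t_0$ steps:} Let $\supp\bx\in\cS$, $\supp\bar\bx\subseteq S_0$, $\|\bar\bx\|\le1/\alpha$ and $\|\bx-\bar\bx\|\le1$. The difference has at most $C\mu^{-2}$ nonzero entries, so $\mu\|\bx-\bar\bx\|_1\le C\|\bx-\bar\bx\|$. Hence
\begin{equation}\label{eq:lip}
|\ell(\bx)-\ell(\bar\bx)|+|\bx^\top\Sh\bx-\bar\bx^\top\Sg\bar\bx|\le C(\|\bx-\bar\bx\|+\Delta).
\end{equation}

Put $D_t=\|\bu^t-\ub^t\|$, so that $D_0=0$. Suppose that $t<t_0$, $\supp\bu^t\in\cS$ and $D_t\le r$. Then $N(\bu^t)\in\cS$ by \eqref{eq:near}. By \eqref{eq:slack}, $G(\ub^t)$ is supported in $S_1$, and so is $\bar G(\ub^t)$. Soft thresholding is $1$-Lipschitz in each entry, so
\begin{align*}
\|G(\bu^t)-\bar G(\ub^t)\|
&\le\tfrac1\Lambda\big\|\big((\Lambda\bs I-\Sh)(\bu^t-\ub^t)\big)_{N(\bu^t)\cup S_1}\big\|+\tfrac1\Lambda\big\|\big((\Sh-\Sg)\ub^t\big)_{S_1}\big\|\\
&\le D_t+\Delta/(\alpha\Lambda).
\end{align*}
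The vector $\bar\bx=\bar G(\ub^t)$ has norm at most $K/\Lambda=1/\alpha$. By \eqref{eq:desc}, $\bar F(\bar\bx)\le\bar F(\bar G(\bs0))\le-(1-\mu)^2/(2\Lambda)$. For $\mu\le1/2$ this gives $\|\bar\bx\|\ge\ell(\bar\bx)\ge1/(8\Lambda)$, so $\bar\bx^\top\Sg\bar\bx$ is bounded away from zero.

Apply \eqref{eq:lip} to the numerator and the denominator in $R$. This gives $D_{t+1}\le C(D_t+\Delta)$ whenever $D_t+\Delta$ is below a positive constant. For small $\Delta$, induction now shows that $D_t\le C\Delta\le r$ and $N(\bu^t)\in\cS$ for all $t\le t_0$. By \eqref{eq:lip} and \eqref{eq:t0},
\begin{equation}\label{eq:up}
F(\bu^{t_0})\le\bar F(\ub)+\alpha r^2/8+C\Delta .
\end{equation}

\paragraph{All later steps:} Let $\bs g$ equal $\be_j-\Sg\ub$ on $S_1$ and $\be_j-\Sh\ub$ outside $S_1$. By the optimality of $\ub$ and \eqref{eq:slack}, $\bs g\in\mu\,\partial\|\ub\|_1$. Also $\|\bs g-(\be_j-\Sh\ub)\|\le\Delta/\alpha$. For every $\bu$ with $\supp\bu\in\cS$, it follows that
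\begin{equation}\label{eq:low}
F(\bu)\ge F(\ub)-\frac\Delta\alpha\|\bu-\ub\|+\frac\alpha2\|\bu-\ub\|^2\ge\bar F(\ub)+\frac\alpha4\|\bu-\ub\|^2-C\Delta .
\end{equation}
Take $\Delta$ so small that the terms $C\Delta$ in \eqref{eq:up} and \eqref{eq:low} are at most $\alpha r^2/16$.

Suppose that $t\ge t_0$, $\supp\bu^t\in\cS$ and $F(\bu^t)\le F(\bu^{t_0})$. Then \eqref{eq:up} and \eqref{eq:low} give $\|\bu^t-\ub\|\le r$, so $N(\bu^t)\in\cS$ by \eqref{eq:near}. Lemma~\ref{le:traj}(i) carries both hypotheses to $t+1$. Thus $N(\bu^t)\in\cS$ for all $t$, and Lemma~\ref{le:traj}(ii) shows that $\cP_j$ is solved with width $C\mu^{-2}$. Letting $t\to\infty$ gives $\|\bu^*-\ub\|\le r\le\omega$ and
\[
\left|\tfrac1n\|\bw_{.j}\|^2-V_j(\mu)\right|=2|F(\bu^*)-\bar F(\ub)|\le\alpha r^2\le\omega .
\]

\subsection{Proof of Lemma~\ref{le:few}}\label{ap:few}
We may assume that $\bu^\top\Sg\bu=1$. The vector $(\Sh-\Sg)\bu$ is the average of $n$ independent copies of $\bs X=\ba_{1.}(\ba_{1.}^\top\bu)-\Sg\bu$. By \textbf{D1}, \textbf{D2} and the Cauchy--Schwarz inequality, $(E|\bx^\top\bs X|^l)^{1/l}\le Cl\|\bx\|$ for all $l\ge1$. So the covariance $\bs\Gamma$ of $\bs X$ has $\|\bs\Gamma\|\le C$, and expanding the exponential gives
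\begin{equation}\label{eq:mgf}
\log Ee^{\bx^\top\bs X}\le\tfrac12\bx^\top\bs\Gamma\bx+C\|\bx\|^3\qquad(\|\bx\|\le c).
\end{equation}

Let $m=\lceil\delta\theta^{-2}\rceil$ and $q=\lceil\zeta m\rceil$, where $\zeta>0$ is a small constant. For large $n$ we have $1/m\le\zeta$, $q\le2\zeta m$ and $\theta^2q\le4\zeta$. For a set $J$ with signs $(s_i)_{i\in J}$, put
\[
\bx^{(J)}=\sum_{i\in J}s_i\tau_i^{-2}\be_i,\qquad h_J=\sum_{i\in J}\tau_i^{-2}.
\]

\paragraph{Passing to a weakly correlated subset:} Let $I$ be any signed set of size $m$, and let $J$ be a uniformly random subset of size $q$ with the same signs. Separate the diagonal and off-diagonal terms, and use \eqref{eq:var} and $h_I\ge m/C_0$. This gives
\begin{align*}
E\,\bx^{(J)\top}\bs\Gamma\bx^{(J)}&\le\frac qm\sum_{i\in I}\frac{\Gamma_{ii}}{\tau_i^4}+\Big(\frac qm\Big)^2\bx^{(I)\top}\bs\Gamma\bx^{(I)}\\
&\le\frac qm(h_I+C+Cq)\le(1+C'\zeta)\,Eh_J ,
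\end{align*}
where $C'$ does not depend on $\zeta$. Call a signed set $J$ of size $q$ \emph{good} if $\bx^{(J)\top}\bs\Gamma\bx^{(J)}\le(1+C'\zeta)h_J$. This property does not depend on the sample, and we have shown that every signed set of size $m$ contains a good set.

If the conclusion of the lemma fails, take $m$ offending indices with the signs of $(\Sh-\Sg)\bu$. They contain a good set $J$, and for this set
\begin{equation}\label{eq:bad}
\bx^{(J)\top}(\Sh-\Sg)\bu\ge(1+\varepsilon)\theta h_J .
\end{equation}

\paragraph{The union bound:} Fix a good set $J$. Since $\|\theta\bx^{(J)}\|\le C\sqrt\zeta$ and $\|\bx^{(J)}\|^2\le C_0h_J$, \eqref{eq:mgf} gives
\[
\log E\exp(\theta\,\bx^{(J)\top}\bs X)\le\theta^2h_J\big(\tfrac12+C\sqrt\zeta\big).
\]
Choose $\zeta$ with $C\sqrt\zeta\le\varepsilon/2$. By Markov's inequality, \eqref{eq:bad} has probability at most $\exp(-(1+\varepsilon)n\theta^2h_J/2)$. By \eqref{eq:theta}, the sum of these bounds over all signed sets of size $q$ is at most
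\[
\frac1{q!}\Big(2\sum_{i=1}^pe^{-(1+\varepsilon)n\theta^2/(2\tau_i^2)}\Big)^q
\le\Big(\frac{2en}{q}\,e^{-\varepsilon n\theta^2/(2C_0)}\Big)^q .
\]
We have $n/q\le n\theta^2/(\zeta\delta)$ and $n\theta^2\to\infty$. For large $n$ the right side is therefore at most $\exp(-\varepsilon qn\theta^2/(4C_0))\le\exp(-\varepsilon\zeta\delta n/(4C_0))$.

\subsection{Proof of Lemma~\ref{le:many}}\label{ap:many}
As in \cite{BOT}, we combine a lower tail estimate with a net. The constraints are now dependent, so we use concentration of their total violation in place of a product of probabilities.

\paragraph{Expected violation:} Fix $\bx\in\mathcal X$, with its vector $\bh$. By \eqref{eq:gamma}, $\gamma\|\bh\|_\infty\le C\log p/\sqrt n\to0$. Apply Lemma~\ref{le:tail} to the entries of $\ba_{.i}/\sqrt{\Sigma_{ii}}$ and the vector $\bx/(1-\varepsilon/4)$, with $\nu=(1-\varepsilon/2)\gamma/\sqrt{\Sigma_{ii}}$ and with $\varepsilon/2$ in place of $\varepsilon$. For large $n$, uniformly in $i$ and $\bx$,
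\[
P\big(\ba_{.i}^\top\bx\ge(1-3\varepsilon/4)\gamma\big)\ge\exp\Big(-\frac{(1-\varepsilon/2)\gamma^2}{2\Sigma_{ii}}\Big).
\]
Put $\bxi=\bs Z^\top\bx$ and $\varphi(\bxi)=\|\soft_{(1-\varepsilon)\gamma}(\bs B\bxi)\|$, which is the quantity to be bounded. Once $\varepsilon\gamma/4\ge1$, summing over $i$ and using \eqref{eq:V} gives
\begin{equation}\label{eq:mean}
E\varphi(\bxi)^2\ge n\exp\big(\varepsilon\gamma^2/(4C_{\max})\big).
\end{equation}

\paragraph{Concentration:} The value $\varphi(\bxi)$ is the distance from $\bs B\bxi$ to a cube. So $\varphi$ is convex and $\sqrt{C_{\max}}$-Lipschitz. The entries of $\bxi$ are independent with sub-Gaussian norm at most $C\gamma$. Hence $E\exp(2c_0\xi_l^2/\gamma^2)\le2$ for a constant $c_0>0$.

Write $\bxi=\bxi'+\bxi''$, where $\bxi'$ keeps the entries of magnitude at most $C_2\gamma^2$. For a large constant $C_2$, \eqref{eq:gamma} gives
\[
E\exp\big(c_0\|\bxi''\|^2/\gamma^2\big)\le\big(1+2e^{-c_0C_2^2\gamma^2}\big)^p\le(1+n/p)^p\le e^n .
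\]
It follows that $E\|\bxi''\|^2\le Cn\gamma^2$ and $P(\|\bxi''\|\ge\gamma^4\sqrt n)\le e^{n-c_0n\gamma^6}$.

Talagrand's inequality \cite[Theorem 6.6]{Tal} states that a convex $1$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by at least $y$ with probability at most $4e^{-y^2/16}$. So a median $M$ of $\varphi(\bxi')$ satisfies
\[
P(|\varphi(\bxi')-M|\ge y)\le4e^{-cy^2/\gamma^4}.
\]
In particular $(E\varphi(\bxi)^2)^{1/2}\le M+C\gamma^2+C\gamma\sqrt n$. With \eqref{eq:mean}, this shows that $M/(\gamma^4\sqrt n)\to\infty$, uniformly in $\bx$. Taking $y=\gamma^4\sqrt n$, we obtain for large $n$
\begin{equation}\label{eq:pt}
P\big(\varphi(\bxi)\le\gamma^4\sqrt n\big)\le5e^{-cn\gamma^4}.
\end{equation}

\paragraph{The net:} A maximal $\sqrt{n/p}$-separated subset of $\mathcal X$ has at most $(1+2C_1\gamma\sqrt{p/n})^n\le e^{Cn\gamma^2}$ points. Since $\gamma\to\infty$, \eqref{eq:pt} shows that with probability tending to one the violation exceeds $\gamma^4\sqrt n$ at all of them. By \eqref{eq:sing}, moving $\bx$ by $\sqrt{n/p}$ changes the violation by at most $C\sqrt n$. It is therefore at least $(\gamma^4-C)\sqrt n\ge\gamma\sqrt n$ on all of $\mathcal X$.

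\subsection{Two auxiliary estimates}
We use the following form of \cite[Theorem 5.39 and Remark 5.40]{Ver}. Let $\bs Y$ be an $l\times d$ matrix with independent isotropic rows of bounded sub-Gaussian norm. For $y\ge0$, with probability at least $1-2e^{-cy^2}$,
\begin{equation}\label{eq:versh}
\big\|\tfrac1l\bs Y^\top\bs Y-\bs I_d\big\|\le\max(b,b^2),\qquad b=C\sqrt{d/l}+y/\sqrt l .
\end{equation}
The constants depend only on the bound for the sub-Gaussian norm.

\begin{lemma}\label{le:cov}
Assume \textbf{D1} and \textbf{D2}. Let $S_0\subseteq[p]$ be deterministic, $m\in[p]$ and $x>0$, and suppose that $d:=|S_0|+m\log(ep/m)+x\le n$. With probability at least $1-2e^{-x}$, every $S$ with $|S\setminus S_0|\le m$ satisfies $\|(\Sh-\Sg)_{SS}\|\le C\sqrt{d/n}$.
\end{lemma}
\begin{proof}
It suffices to treat the at most $(ep/m)^m$ sets $S=S_0\cup I$ with $|I|=m$. For each of them, the rows of $\A_S\Sg_{SS}^{-1/2}$ are isotropic with sub-Gaussian norm at most $\kappa$. Apply \eqref{eq:versh} with $cy^2=m\log(ep/m)+x$, and take a union bound.
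\end{proof}

The next lemma is a sub-Gaussian version of \cite[Proposition 3.6]{AVZ}. We include a proof, which follows their change of measure.

\begin{lemma}\label{le:tail}
Let $\bxi\in\R^n$ have i.i.d.\ entries of mean zero, variance one and sub-Gaussian norm at most $\kappa$. For each $\varepsilon>0$ there is a constant $C_3$, depending only on $\varepsilon$ and $\kappa$, with the following property. If $\nu\ge C_3$, $\|\bh\|=1$, $\nu\|\bh\|_\infty\le1/C_3$ and $\bh^\top\bx\ge1$, then
\[
P(\bx^\top\bxi\ge\nu)\ge e^{-(1+\varepsilon)\nu^2/2}.
\]
\end{lemma}
\begin{proof}
Let $\Psi(\lambda)=\log Ee^{\lambda\xi_1}$. Near zero, $\Psi''(\lambda)=1+O(|\lambda|)$. So there are numbers $\lambda_i=\nu h_i(1+O(1/C_3))$ with $\Psi'(\lambda_i)=\nu h_i$. Let $\tilde P$ be the product measure with density $e^{U}$ relative to $P$, where $U=\sum_i(\lambda_i\xi_i-\Psi(\lambda_i))$.

Under $\tilde P$, the variable $\bx^\top\bxi$ has mean $\nu\bh^\top\bx\ge\nu$, variance at least $\|\bx\|^2/2$, and fourth central moment at most $C\|\bx\|^4$. Any centered nonzero $Y$ is positive with probability at least $(EY^2)^2/(4EY^4)$, by H\"older's inequality and $EY_+=E|Y|/2$. Hence $\tilde P(\bx^\top\bxi\ge\nu)\ge c$.

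Under $\tilde P$, the variable $U$ has mean $(1+O(1/C_3))\nu^2/2$ and variance $O(\nu^2)$. By Chebyshev's inequality, it exceeds its mean by more than $C\nu$ with probability at most $c/2$. Therefore
\[
P(\bx^\top\bxi\ge\nu)\ge\tfrac c2\exp\big(-(1+O(1/C_3))\nu^2/2-C\nu\big),
\]
which gives the claim when $C_3$ is large.
\end{proof}

\end{document}
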